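\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Lockdown by lottery in SIR models:\\
Is there anything between suppression and mitigation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lockdown models for a homogeneous population usually specify how many people stay at home, but not who. In one such model, Cianfanelli et al.\ observed numerically that the optimal policy jumps from \emph{suppression} to \emph{mitigation}, with no intermediate regime. We keep their SIR model with full compliance and their cost, which is quadratic in the infected, and let the planner assign individual lockdown schedules by lottery, without testing anyone. We solve this problem in the limit of a long horizon and a small initial outbreak. We first prove that every schedule is asymptotically dominated by a three-parameter policy that releases people in a fixed order, allows at most one free wave, and then holds the reproduction number at one. This gives the efficient frontier between deaths and economic loss, in closed form when hospital congestion is absent or above an explicit threshold. We then show that, for every initial reproduction number $R>1$, a third phase appears between suppression and mitigation, in which identical individuals must be treated unequally. In this limit the lottery saves less than $4.3\%$ of the total cost, but at a given death toll it divides the lockdown by a factor that tends to $R$ near herd immunity. Over an infinite horizon, the lockdown needed to make the overshoot small is asymptotically divided by the same factor.
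\end{abstract}

\section{INTRODUCTION}
A government waiting for a vaccine can keep an epidemic from spreading until the vaccine arrives (\emph{suppression}), or let it run slowly to herd immunity (\emph{mitigation}). Cianfanelli, Parise, Acemoglu, Como and Ozdaglar \cite{cpaco} studied this choice in a susceptible-infected-recovered (SIR) model with hospital congestion. Their numerical solutions jump from one strategy to the other, leaving a wide gap in the plane of deaths and economic loss. They also analyzed two feedback policies, which stabilize the reproduction number (Policy A) and the fraction of infected (Policy B). Their control is the percentage of people in lockdown, and their equations implicitly spread the lockdown evenly over the population. Immunity is then spread evenly too. A planner who keeps the \emph{same} people at home knows instead where immunity has accumulated, even if all individuals are identical and nobody is tested.

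We ask how much this freedom is worth, and whether the gap survives it. For lockdowns that treat everybody alike, the optimal policy has been characterized under a linear epidemic cost \cite{kruse}, a cap on the infected \cite{miclo}, and an intervention budget \cite{britton}. A discontinuity in the arrival date of a cure is proved in \cite{gonzalez} for a model with one state variable. Targeted lockdowns usually exploit differences that are given, such as age \cite{acemoglu}, or revealed by antibody tests \cite{alvarez,weitz}. Closer to our question, gradual release from quarantine and region-by-region reopening are explored numerically in \cite{rawson} and \cite{devlas}, and the rotation of workers within an organization is studied in \cite{ely}. We are not aware of any earlier optimality result over all individual schedules in a homogeneous SIR population.

We make three contributions. First, for a long horizon and a small initial outbreak, we reduce the problem to an explicit one in three variables and compute the efficient frontier across the whole gap. The policy that attains it uses both control variables of \cite{cpaco}, first the number of infected and then the reproduction number. Second, we show that in the same limit there are always three phases. As the value of life grows, the optimum leaves mitigation continuously, passes through strategies that stop short of herd immunity, and only then jumps to suppression. Third, over an infinite horizon, we find the leading order of the least lockdown that makes the overshoot small. Two tools are borrowed. The bound on the economic cost adapts the time-averaging principle of Hutson, Shen and Vickers \cite{hsv}. Describing a distribution by a convex function and improving it by chords is familiar from information design \cite{gk,kms}. All results assume full compliance and permanent immunity, and the cost gives no weight to fairness. They describe the model and are not policy advice.

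\section{Model and problem formulation}
Every individual draws a ticket $x\in[0,1]$ uniformly, independently of health status. We write $\av{f}=\int_0^1f(x)dx$. A \emph{schedule} is a measurable function $L(x,t)\in[0,1]$, the lockdown level of ticket $x$ at time $t$. With activity $w=1-L$, the fractions of susceptible and infected among the holders of each ticket satisfy
\begin{equation}\label{eq:sir}
\dot s=-\beta ws\av{wi},\qquad \dot i=\beta ws\av{wi}-\gamma i,
\end{equation}
with $s(x,0)=s_0$ and $i(x,0)=i_0>0$. A schedule is \emph{uniform} if it does not depend on $x$. For uniform schedules, \eqref{eq:sir} is the model of \cite{cpaco} with $\theta=\overline L=1$, the values used in the analysis there. We assume $R:=\beta s_0/\gamma>1$.

\subsection*{Optimal control}
The cost over a horizon $T$ is that of \cite{cpaco},
\begin{equation*}
C=\int_0^T\Big[\av{L}+\kappa\big(\gamma_0\av{i}+\gamma_1\av{i}^2\big)\Big]dt,
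\end{equation*}
where $\kappa>0$ is the value of life, $\gamma_0>0$ is the baseline mortality and $\gamma_1\ge0$ measures congestion. Let
\begin{equation*}
\alpha:=\frac{\kappa\gamma_0s_0}{\gamma T},\qquad
\chi:=\frac{\gamma_1\gamma}{\gamma_0\beta},\qquad
I_0:=\frac{\beta i_0}{\gamma}.
\end{equation*}
From now on time, including $T$, is measured in units of $1/\gamma$. In the variables $y=s/s_0$ and $j=\beta i/\gamma$,
\begin{equation}\label{eq:norm}
\dot y=-wy\lambda,\qquad \dot j=Rwy\lambda-j,\qquad \lambda:=\av{wj}.
\end{equation}
Note that $I_0e^{-t}\le j\le R+I_0$. With $I:=\av{j}$, the cost becomes
\begin{equation}\label{eq:cost}
RC/T=RE+\alpha(N+\chi Q),
\end{equation}
\begin{equation*}
E:=\frac1T\int_0^T\!\av{L}dt,\quad N:=\int_0^T\! I\,dt,\quad Q:=\int_0^T\! I^2dt.
\end{equation*}
Here $E$ is the economic loss, and deaths are proportional to $N+\chi Q$. For finite $T$ we take $I_0\le1/e$ and set
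\begin{equation*}
\eps:=I_0+\sqrt{\ln(1/I_0)/T},
\end{equation*}
so that $1\le\ln(1/I_0)\le\eps^2T$. The limit $\eps\to0$ means that the outbreak starts small and that the horizon is much longer than an uncontrolled epidemic. We always take $\eps$ small enough in terms of $R$, and constants in $O(\eps)$ depend only on $R$.

\subsection*{Reproduction number}
The uncontrolled reproduction number is $S(t):=R\av{y}$, and herd immunity means $S\le1$. With $r(t):=\int_0^tI$, the cumulative new infections are
\begin{equation}\label{eq:balance}
R-S(t)=r(t)+I(t)-I_0.
\end{equation}
If $w$ is constant in time, then
\begin{equation}\label{eq:lambda}
\dot\lambda=(R\av{w^2y}-1)\lambda,
\end{equation}
so $R\av{w^2y}$ is the controlled reproduction number. For a \emph{profile} $y:[0,1]\to(0,1]$, the cheapest stabilizing lockdown is
\begin{equation}\label{eq:static}
\Lambda(y):=\min\{1-\av{w}:\ 0\le w\le1,\ R\av{w^2y}\le1\}.
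\end{equation}

\section{A third feedback policy}
\subsection{Release plans}
A \emph{plan} is a triple $p=(a,b,D)$ with $0\le a\le b\le D\le R-1$. Let $m=b-a$ and $\rho=m/(1-e^{-m})$, with $\rho=1$ if $m=0$. When the cumulative force of infection $\int_0^t\lambda$ equals $u\in[0,D]$, the plan fully releases the tickets $x\le n(u)$ and keeps the others at home, where
\begin{equation*}
n(u)=\begin{cases}(\rho+a)/R& \text{if } a\le u<b,\\ (1+u)/R&\text{otherwise.}\end{cases}
\end{equation*}
Since $1\le\rho\le1+m$, the function $n$ is nondecreasing, with values in $[1/R,1]$. The resulting profile is
\begin{equation*}
y_u(x)=\exp\Big(-\int_0^u\mathbf 1\{x\le n(v)\}\,dv\Big).
\end{equation*}
As $y_u=1$ on $x>n(u)$, the new infections $J(u)=R(1-\av{y_u})$ solve $J'=Rn-J$ with $J(0)=0$. Hence $J(u)=u+W(u)$, where
\begin{equation*}
W(u)=\rho(1-e^{a-u})-(u-a)\ge0\quad\text{on }[a,b],
\end{equation*}
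and $W=0$ elsewhere. Outside $[a,b]$, people are released just fast enough to keep the infected constant, as in Policy B. On $[a,b]$, a free \emph{wave} runs through those already released. We set
\begin{equation*}
\Lambda(p):=\Lambda(y_D),\qquad q(p):=\int_a^bW=\frac{m^2}{2}\coth\frac m2-m,
\end{equation*}
with $q=0$ if $m=0$. Note that $R\av{y_D}=R-D\ge1$.

\subsection{Policy C: releasing in a fixed order}
A pilot group of mass $\eps$ is set aside, whose role is to keep the first phase short. The other individuals are relabelled by $x\in[0,1]$. Given a plan $p$, the policy has three phases.
\begin{enumerate}
\item Phase I, until the time $\tau_1$ at which $u=D$. The pilot group is free, and the others are released according to $n(u)$.
\item Phase II, until $\tau_2=\tau_1+\ln(1/\eps)$. Everybody is in full lockdown.
\item Phase III, until $T$. The pilot group stays at home, and the others have the activity that solves \eqref{eq:static} for the profile $y_D$.
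\end{enumerate}

\section{Results}
We begin with a numerical illustration of the limit formulas, and then state and prove them.

\subsection{Numerical illustration}
The parameters of \cite{cpaco} are $\beta=0.2$, $\gamma=1/18$, $s_0=0.98$ and $\gamma_1/\gamma_0=10$, so $R=3.528$ and $\chi\approx2.78$. Table~\ref{tab} evaluates the frontier of Theorem~\ref{thm:frontier}. The last column is $(S-\sqrt S)/R$, the stabilizing lockdown that would be needed if everybody infected after time $0$ were identified and exempted. At $S=2$ the lottery saves a third of the lockdown, which is three quarters of what such immunity passports would save. These are limit values. With $i_0=0.01$ and a horizon of five years one has $\eps\approx0.22$, so the corrections need not be small.

\begin{table}[h]
\caption{Least economic loss as $\eps\to0$}\label{tab}
\centering
\begin{tabular}{ccccc}
\hline
Final $S$ & Newly infected & Uniform & Lottery & Passports\\
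\hline
3.528 & 0\% & 0.468 & 0.468 & 0.468\\
3 & 15\% & 0.423 & 0.406 & 0.359\\
2 & 42\% & 0.293 & 0.196 & 0.166\\
1.5 & 56\% & 0.184 & 0.093 & 0.078\\
1.25 & 63\% & 0.106 & 0.044 & 0.037\\
1 & 70\% & 0 & 0 & 0\\
\hline
\end{tabular}
\end{table}

\subsection{Theoretical results}
We describe a profile by the convex function $P_y(h):=\av{(h-y)_+}$, $h\in[0,1]$. For $0<c\le1$ and $D\ge0$, let
\begin{align*}
H(P,c)&:=1-\frac c2-\frac1{2cR}-\frac c2P(1)-c\int_c^1\frac{P(h)}{h^3}dh,\\
G_D(h)&:=h(D+\ln h)_+/R.
\end{align*}
The function $G_D$ is convex, and $H$ is nonincreasing in $P$. Two lemmas express the economic cost and the congestion in terms of $P_y$.

\begin{lemma}[Static lockdown]\label{lem:static}
Let $S=R\av{y}\ge1$. Then $H(P_y,c)$ is concave in $1/c$, and
\begin{equation*}
\Lambda(y)=\max_{0<c\le1}H(P_y,c).
\end{equation*}
The maximum is attained at some $c\ge1/R$ for which $w=\min\{1,c/y\}$ is the unique solution of \eqref{eq:static}. Moreover,
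\begin{equation}\label{eq:passport}
(S-\sqrt S)/R\le\Lambda(y)\le1-1/\sqrt S.
\end{equation}
\end{lemma}
\begin{proof}
The expression $1-w+w^2y/(2c)$ is minimized over $w\in[0,1]$ only at $w_c=\min\{1,c/y\}$. Its minimum $f_c(y)$ is concave in $1/c$. It equals $y/(2c)$ for $y\le c$ and $1-c/(2y)$ for $y\ge c$. Taylor's formula at $y=1$ gives
\begin{equation*}
f_c(y)=1-\frac c2-\frac c2(1-y)-c\int_c^1\frac{(h-y)_+}{h^3}dh.
\end{equation*}
Every feasible $w$ therefore satisfies
\begin{equation*}
1-\av{w}\ge\av{f_c(y)}-\frac{1}{2cR}=H(P_y,c),
\end{equation*}
with equality exactly when $w=w_c$ and $R\av{w_c^2y}=1$. The quantity $R\av{w_c^2y}=R\av{\min\{y,c^2/y\}}$ is continuous in $c$, is at most $1$ at $c=1/R$, and equals $S$ at $c=1$. So it equals $1$ for some $c\in[1/R,1]$.

For \eqref{eq:passport}, note that $w=1/\sqrt S$ is feasible. For any feasible $w$, Cauchy--Schwarz gives $R\av{1-w}\ge R\av{(1-w)y}\ge S-\sqrt S$.
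\end{proof}\medskip

\begin{lemma}[Controlled dynamics]\label{lem:dyn}
Take any schedule and any $t_1>0$. Let $y=y(\cdot,t_1)$ and $D=R-S(t_1)$. Then $y\ge e^{-D-I_0}$, and
\begin{align}
\frac1{t_1}\int_0^{t_1}\av{L}dt&\ge\Lambda(y)-\frac{\ln(1+R/I_0)}{2t_1},\label{eq:eco}\\
\int_0^{t_1}I^2dt&\ge R\int_0^1\frac{(P_y-G_D)_+}{h^2}dh.\label{eq:cong}
\end{align}
\end{lemma}
\begin{proof}
Let $\pi(x)\ge0$ be bounded, with $\av{\pi}=1$. By \eqref{eq:norm} and Cauchy--Schwarz,
\begin{equation}\label{eq:log}
\begin{aligned}
\frac d{dt}\av{\pi\ln j}&=R\av{\pi w\,y(\cdot,t)/j}\av{wj}-1\\
&\ge R\big\langle w\sqrt{\pi\, y(\cdot,t)}\big\rangle^2-1.
\end{aligned}
\end{equation}
Let $\bar w$ be the time average of $w$ on $[0,t_1]$. If $\bar w=0$, then \eqref{eq:eco} is trivial. Otherwise take $\pi=\bar w^2y/\av{\bar w^2y}$. Using $y(\cdot,t)\ge y$ and Jensen's inequality in time, we get
\begin{equation*}
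R\av{\bar w^2y}-1\le\delta:=\ln(1+R/I_0)/t_1.
\end{equation*}
Thus $\bar w/\sqrt{1+\delta}$ is feasible in \eqref{eq:static}, and \eqref{eq:eco} follows.

Next let $r_1=r(t_1)$ and $h=e^{r(t)-r_1}$. Since $w\lambda\le I=\dot r$, we have $y(\cdot,t)\le\min\{1,y/h\}$ for $t\le t_1$. At $t=0$ this gives $y\ge e^{-r_1}$, and $r_1\le D+I_0$ by \eqref{eq:balance}. For general $t$ it gives $R-S(t)\ge RP_y(h)/h$. By \eqref{eq:balance} again,
\begin{equation*}
I(t)\ge\frac{RP_y(h)}h-(D+\ln h)\ge\frac{R\,(P_y-G_D)(h)}{h}.
\end{equation*}
Now \eqref{eq:cong} follows, because $I\ge0$, $I^2dt=I\,dh/h$, and $P_y=0$ on $[0,e^{-r_1}]$.
\end{proof}\medskip

Plans have a simple form in this description. Since nobody is sent back home, $y_u=\min\{1,y_D/h\}$ with $h=e^{u-D}$. Hence $P_p:=P_{y_D}$ satisfies
\begin{equation}\label{eq:chord}
\begin{aligned}
P_p(h)&=G_D(h)+hW(D+\ln h)/R,\\
q(p)&=R\int_0^1(P_p-G_D)h^{-2}dh.
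\end{aligned}
\end{equation}
The function $P_p$ is affine on $[e^{a-D},e^{b-D}]$. It is therefore $G_D$ with one arc replaced by its chord. In particular, by Lemma~\ref{lem:static}, $\Lambda(p)$ is continuous on the compact set of plans.

The next two propositions give the performance of Policy C and show that no schedule does better.

\begin{proposition}\label{prp:upper}
For every plan $p$, Policy C yields
\begin{equation*}
(E,N,Q)=(\Lambda(p),D,q(p))+O(\eps).
\end{equation*}
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proposition}\label{prp:lower}
For every schedule there is a plan $p$ with
\begin{equation*}
\Lambda(p)\le E+O(\eps),\quad D\le N+O(\eps),\quad q(p)\le Q.
\end{equation*}
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}\medskip

As a benchmark we record the uniform counterpart. Let $\Lambda_u(D):=1-(R-D)^{-1/2}$.

\begin{proposition}\label{prp:unif}
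Every uniform schedule satisfies $E\ge\Lambda_u(\min\{N,R-1\})-O(\eps)$. For each $D\in[0,R-1]$, some uniform schedule yields $(E,N,Q)=(\Lambda_u(D),D,0)+O(\eps)$.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}\medskip

Since $\Lambda_u$ is strictly concave, only $D=0$ and $D=R-1$ can be optimal, in agreement with the gap found in \cite{cpaco}. The least value of \eqref{eq:cost} over uniform schedules tends to
\begin{equation*}
V_u:=\min\{R-\sqrt R,\ \alpha(R-1)\},
\end{equation*}
and the jump occurs at $\alpha_u:=\sqrt R/(1+\sqrt R)>1/2$.

Let $\Lambda_0(D):=\Lambda(0,0,D)$ and $\Lambda_1(D):=\Lambda(0,D,D)$ be the losses of the plans with no wave and with the largest wave.

\begin{proposition}\label{prp:closed}
Let $S=R-D$ and $z=\sqrt{S-1}$. Then
\begin{equation}\label{eq:L0}
R\Lambda_0(D)=\begin{cases}R-\sqrt{S-2+2e^D}&\text{if }e^D\le1+z,\\ z^2-z+\ln(1+z)&\text{if }e^D\ge1+z.\end{cases}
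\end{equation}
The unique maximizer $c_0$ of $H(G_D,\cdot)$ is $(S-2+2e^D)^{-1/2}$ on the first branch and $1/(1+z)$ on the second. Moreover, $R\Lambda_1(D)=R-\sqrt{R+De^D}$ if $e^{2D}\le R+De^D$. Otherwise, with $\rho=D/(1-e^{-D})$,
\begin{equation*}
R\Lambda_1(D)=R-\rho-\sqrt{(R-\rho)(1+D-\rho)}.
\end{equation*}
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}\medskip

We can now describe the frontier inside the gap.

\begin{theorem}[Efficient frontier]\label{thm:frontier}
Fix $R>1$, $\chi\ge0$ and $\Delta\in(0,R-1]$. As $\eps\to0$, the infimum of $E$ over the schedules with $N+\chi Q\le\Delta$ tends to
\begin{equation*}
\Phi(\Delta):=\min\{\Lambda(p):\ D+\chi q(p)\le\Delta\}.
\end{equation*}
Over uniform schedules it tends to $\Lambda_u(\Delta)$. Furthermore:
\begin{enumerate}
\item $1<\Lambda_u(\Delta)/\Phi(\Delta)<R$ for $\Delta<R-1$, and the ratio tends to $R$ as $\Delta\to R-1$;
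\item if $\chi=0$, then $\Phi=\Lambda_1$;
\item $\Phi=\Lambda_0$ on all of $(0,R-1]$ if and only if $\chi\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prp:lower} and compactness give the lower limit. For the upper limit, let $p$ attain $\Phi(\Delta)$. For $\eta<1$ the plan $\eta p$ satisfies the constraint strictly, because $q$ increases with $m$. Apply Proposition~\ref{prp:upper} to it and let $\eta\to1$. The uniform case follows from Proposition~\ref{prp:unif} in the same way.

1) Let $S=R-\Delta>1$. The profile of the plan $(0,0,\Delta)$ is not constant, so $\min\{1,c/y\}$ is not the constant $1/\sqrt S$. Uniqueness in Lemma~\ref{lem:static} gives $\Phi\le\Lambda_0<\Lambda_u$. By \eqref{eq:passport}, $R\Phi\ge S-\sqrt S=S\Lambda_u$. As $z=\sqrt{S-1}\to0$, both $\Lambda_u$ and $R\Lambda_0$ are asymptotic to $z^2/2$.

2) Among the plans with $D\le\Delta$, the function $P_p$ is pointwise largest for $p=(0,\Delta,\Delta)$.

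3) Let $\omega(D)=\min\{1,c_0e^D\}$. Evaluate $H(P_p,\cdot)$ at $c_0$. Since $c_0/h\le\omega$ for $h\ge\max\{c_0,e^{-D}\}$, \eqref{eq:chord} gives
\begin{equation}\label{eq:wave}
R\Lambda(p)\ge R\Lambda_0(D)-\omega(D)q(p).
\end{equation}
On the first branch of \eqref{eq:L0}, we have $-R\Lambda_0'=c_0(e^D-1/2)$, and
\begin{equation*}
\omega^{-2}=(R-D-1)e^{-2D}+1-(1-e^{-D})^2
\end{equation*}
decreases in $D$. On the second branch, $-R\Lambda_0'=1-c_0/2$ and $\omega=1$. So $\omega$ is nondecreasing and $-R\Lambda_0'\ge\omega/2$. If $\chi\ge2$, an admissible plan has $\Delta-D\ge2q$, and then
\begin{equation*}
R\Lambda_0(\Delta)\le R\Lambda_0(D)-\omega(D)q\le R\Lambda(p).
\end{equation*}

Let now $\chi<2$. Choose $D<R-1$ so close to $R-1$ that $e^D>1+z$ and $\chi(1-c_0/2)<1$. Then choose $h_0\in(c_0,1)$ with $\chi(1-c_0/2)<c_0/h_0$. Take the plan with $a=D+\ln h_0$ and let $m\to0$. The maximizers of $H(P_p,\cdot)$ tend to $c_0$, so
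\begin{align*}
R\Lambda(p)&\le R\Lambda_0(D)-(c_0/h_0+o(1))\,q,\\
R\Lambda_0(D+\chi q)&=R\Lambda_0(D)-(\chi(1-c_0/2)+o(1))\,q.
\end{align*}
Hence $\Phi(D+\chi q)<\Lambda_0(D+\chi q)$ for small $m>0$.
\end{proof}\medskip

We turn to the total cost. Fix $R$, $\chi$ and $\alpha$, so that $\kappa$ is proportional to $T$. By Propositions~\ref{prp:upper} and~\ref{prp:lower}, the infimum of \eqref{eq:cost} tends to
\begin{equation}\label{eq:V}
V:=\min_p\ \{R\Lambda(p)+\alpha(D+\chi q(p))\}.
\end{equation}
A sequence of schedules with $\eps\to0$ is \emph{asymptotically optimal} if $RC/T\to V$.

\begin{theorem}[Three phases]\label{thm:phases}
For every $R>1$ and $\chi\ge0$ there is $\alpha^*$, with $\alpha_u<\alpha^*\le1-1/(2\sqrt R)$, such that every limit point $(E,N)$ of an asymptotically optimal sequence is as follows.
\begin{enumerate}
\item If $\alpha\le1/2$, then $E=0$ and $N=R-1$ (mitigation).
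\item If $1/2<\alpha<\alpha^*$, then $V<V_u$, and
\begin{equation*}
0<E<1-1/\sqrt R,\qquad \tfrac12\ln R<N<R-1.
\end{equation*}
Also $R-N\le\alpha^2/(1-\alpha)^2$, so $N\to R-1$ as $\alpha\downarrow1/2$.
\item If $\alpha>\alpha^*$, then $E=1-1/\sqrt R$ and $N=0$ (suppression).
\end{enumerate}
If $\chi\ge2$, then in case 2
\begin{equation*}
N=R-1-\Big(\frac{2\alpha-1}{2-2\alpha}\Big)^2,\qquad E=\Lambda_0(N),
\end{equation*}
and $\alpha^*=1-1/(2\mu)$, where $\mu$ is the unique root in $(1,\sqrt R)$ of
\begin{equation}\label{eq:mu}
(\sqrt R-\mu)^2=2(\mu\ln\mu-\mu+1).
\end{equation}
\end{theorem}
\begin{proof}
Along a subsequence, $(E,N,Q)$ and the plans given by Proposition~\ref{prp:lower} converge. The limit plan is no worse in any of the three coordinates. It must therefore be optimal in \eqref{eq:V}, with $(E,N)=(\Lambda(p),D)$. So it suffices to study optimal plans.

By \eqref{eq:passport}, a plan with $S=R-D$ costs at least
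\begin{equation}\label{eq:square}
\alpha(R-1)+(\tfrac12-\alpha)(S-1)+\tfrac12(\sqrt S-1)^2,
\end{equation}
while $(0,0,R-1)$ costs $\alpha(R-1)$. This proves case 1. Let now $\alpha>1/2$. By \eqref{eq:L0}, the plan $(0,0,R-1-z^2)$ costs $\alpha(R-1)+(\frac12-\alpha)z^2+O(z^3)$ for small $z$. Thus $V<\alpha(R-1)$, and optimal plans have $D<R-1$.

The plan with $D=0$ costs $R-\sqrt R$. Define
\begin{equation*}
\alpha^*:=\sup_{p:\,D>0}\frac{R-\sqrt R-R\Lambda(p)}{D+\chi q(p)}.
\end{equation*}
For $\alpha>\alpha^*$ only $D=0$ is optimal, and for $\alpha<\alpha^*$ we have $V<R-\sqrt R$. By \eqref{eq:passport}, the quotient is at most $1-1/(\sqrt R+\sqrt S)$, which gives the upper bound on $\alpha^*$. At $\alpha=\alpha_u$ we have $V<\alpha_u(R-1)=R-\sqrt R$, so $\alpha^*>\alpha_u$.

In case 2 we therefore have $V<V_u$ and $0<D<R-1$. The bounds on $E$ follow from \eqref{eq:passport}. Comparing \eqref{eq:square} with $\alpha(R-1)$ gives $\sqrt S\le\alpha/(1-\alpha)$. Since $y_D\ge e^{-D}$, we have $R\av{1/y_D}\le R+De^D$. By Cauchy--Schwarz, any feasible $w$ in \eqref{eq:static} satisfies
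\begin{equation*}
R\av{w}\le\sqrt{R+De^D}\le\sqrt R+\frac{De^D}{2\sqrt R}.
\end{equation*}
A plan that beats $D=0$ thus has $e^D\ge2\alpha\sqrt R>\sqrt R$.

Finally let $\chi\ge2$ in case 2. Then $\alpha\chi>1$, and \eqref{eq:wave} forces $q=0$. The function $\Lambda_0$ is continuously differentiable. It is strictly concave on its first branch, because $f=R-D-2+2e^D$ satisfies $f\ge f'>0$ and $f''>f'$, so that $2ff''>f'^2$. The interior minimizer therefore lies on the second branch, where stationarity reads $1+z=1/(2-2\alpha)$. This gives $N$ and $E$. By continuity, $V=R-\sqrt R$ at $\alpha=\alpha^*$. With $\mu=1+z\le\sqrt R$, this equation is \eqref{eq:mu}. Its root is unique, since on $[1,\sqrt R]$ the left side decreases to $0$ and the right side increases from $0$.
\end{proof}\medskip

\begin{remark}
For the parameters of \cite{cpaco}, $\alpha_u\approx0.653$ and the third phase is $0.5<\alpha<\alpha^*\approx0.656$. In it, the people who were never released keep the lockdown level $1-c_0=2\alpha-1$, while those released first are free.
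\end{remark}

\begin{remark}
The saving in total cost is modest. Since $V$ is nondecreasing and $V/\alpha$ is nonincreasing in $\alpha$, the ratio $V/V_u$ is smallest at $\alpha_u$. Minimizing \eqref{eq:square} there gives
\begin{equation*}
1-\frac V{V_u}\le\frac{\sqrt R-1}{4\sqrt R(\sqrt R+1)}\le\frac{3-2\sqrt2}4<0.043.
\end{equation*}
The lottery matters most to a planner whose death toll or lockdown budget is constrained to lie in the gap.
\end{remark}\medskip

The factor $R$ of Theorem~\ref{thm:frontier} has a simple reading. At herd immunity, a person who was never exposed is $R$ times more likely to be susceptible than the average. The same factor appears over an infinite horizon, for an initial outbreak of any size.

\begin{theorem}[Infinite horizon]\label{thm:inf}
Let $T=+\infty$, and fix $R>1$ and $I_0>0$. Let $B(\delta)$ be the infimum of $\int_0^\infty\av{L}dt$ over the schedules with overshoot $1-S(\infty)\le\delta$. Let $B_u(\delta)$ be the same infimum over uniform schedules. Then, as $\delta\to0$,
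\begin{equation*}
B_u(\delta)\sim\ln\frac1\delta,\qquad B(\delta)\sim\frac1R\ln\frac1\delta.
\end{equation*}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Conclusion}
We studied the lockdown problem of \cite{cpaco} when the planner also chooses who stays at home. For a long horizon and a small outbreak, it is asymptotically optimal to release people in a fixed order, with at most one wave, and then to stabilize the reproduction number. Waves can be dispensed with along the whole frontier exactly when $\gamma_1/\gamma_0\ge2\beta/\gamma$. Strategies between suppression and mitigation are optimal on a range of values of life for every $R>1$, although a jump to suppression remains. We leave open the corrections at moderate horizons, the full cost with congestion over an infinite horizon, imperfect compliance, and contact networks.

\section*{Appendix}
\subsection*{Proof of Proposition \ref{prp:upper}}
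In Phase I the new infections, pilot group included, are $R-S=u+F(u)$, where
\begin{equation*}
F(u)=(1-\eps)W(u)+\eps\big[R(1-e^{-u})-u\big].
\end{equation*}
The bracket is concave, vanishes at $0$, and equals $1-Re^{1-R}>0$ at $u=R-1$. Hence $F(u)\ge\nu\eps u$ on $[0,D]$, with $\nu>0$ depending only on $R$.

People in lockdown have never been out, so for them $j=I_0e^{-t}$. Their mass is at most $1-1/R$. Therefore
\begin{align*}
0\le I-\lambda&\le(1-1/R)I_0e^{-t},\\
0\le r-u&\le(1-1/R)I_0(1-e^{-t}).
\end{align*}
Combining these with \eqref{eq:balance},
\begin{equation}\label{eq:sandwich}
F(u)+I_0/R\le\lambda\le I\le F(u)+I_0.
\end{equation}
In particular $\dot u\ge I_0/R+\nu\eps u$. So $u$ can serve as independent variable, the feedback is well defined, and
\begin{equation*}
\tau_1\le\frac1{\nu\eps}\ln\Big(1+\frac{\nu\eps R^2}{I_0}\Big)=O(\eps T).
\end{equation*}
We have $\int_0^{\tau_1}I\,dt=r(\tau_1)=D+O(\eps)$. By \eqref{eq:sandwich}, $I=W(u)+O(\eps)$. Hence $I(\tau_1)=O(\eps)$ and
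\begin{equation*}
\int_0^{\tau_1}I^2dt=\int_0^DI\,du+O(I_0)=q(p)+O(\eps).
\end{equation*}

Phase II lasts $\ln(1/\eps)\le\eps T$ and leaves $I(\tau_2)=O(\eps^2)$. In Phase III the controlled reproduction number is at most $1-\eps$, because the pilot group is at home. By \eqref{eq:lambda}, $\int_{\tau_2}^T\lambda\le I(\tau_2)/\eps=O(\eps)$. It follows that
\begin{equation*}
\int_{\tau_1}^TI\,dt\le I(\tau_1)+R\int_{\tau_2}^T\lambda\,dt=O(\eps),
\end{equation*}
and likewise for $I^2$. Finally, $\av{L}=\eps+(1-\eps)\Lambda(p)$ in Phase III, and $\tau_2=O(\eps T)$.

\subsection*{Proof of Proposition \ref{prp:lower}}
\emph{Step 1: reduction to convex functions.}
Since $N\le R+1$, there is $t_1\in[(1-\eps)T,T]$ with $I(t_1)\le(R+1)/(\eps T)=O(\eps)$. Let $y$ and $D$ be as in Lemma~\ref{lem:dyn}. By \eqref{eq:balance} and \eqref{eq:eco},
\begin{equation}\label{eq:step1}
D\le N+O(\eps),\qquad\Lambda(y)\le E+O(\eps).
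\end{equation}
If $D\ge R-1$, the plan $(0,0,R-1)$ has $\Lambda=q=0$ and we are done. Assume $D<R-1$ and write $G=G_D$.

Let $\mathcal K$ be the set of convex functions $P\ge G$ on $[0,1]$ that agree with $G$ on $[0,e^{-D}]$ and at $1$. Their slopes lie between $0$ and $(1+D)/R<1$. So $\mathcal K$ is convex and compact in the uniform norm. Each $P\in\mathcal K$ also comes from a profile, namely one with distribution function $P'$ on $[0,1)$ and the remaining mass at $1$. Lemma~\ref{lem:static} thus applies to it. Set
\begin{equation*}
A(P):=R\int_0^1(P-G)h^{-2}dh.
\end{equation*}
From $y\ge e^{-D-I_0}$ we get $P_y\le I_0$ on $[0,e^{-D}]$, and $P_y(1)=G(1)$. Hence $\tilde P:=\max\{G,P_y-I_0\}$ belongs to $\mathcal K$. By \eqref{eq:cong}, $A(\tilde P)\le Q$. For $c\in[1/R,1]$,
\begin{equation}\label{eq:tilde}
H(\tilde P,c)\le H(P_y,c)+RI_0/2\le E+O(\eps).
\end{equation}
If $A(\tilde P)=0$, then $\tilde P=G$ and the plan $(0,0,D)$ suffices. Assume $A(\tilde P)>0$.

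\emph{Step 2: a saddle point.}
By the minimax theorem \cite{sion}, a continuous convex-concave function on a product of compact convex subsets of normed spaces has a saddle point. We apply it to $H$, as a function of $P\in\mathcal K$ with $A(P)\le A(\tilde P)$ and of $1/c\in[1,R]$. Let $(P^*,c^*)$ be a saddle point. Then $A(P^*)\le Q$, and $\max_cH(P^*,c)\le E+O(\eps)$ by \eqref{eq:tilde}. In view of \eqref{eq:chord}, it remains to show that $P^*$ is $G$ with at most one arc replaced by a chord.

We have $c^*<1$, because $\partial_cH(P^*,1)=(1+D-R)/(2R)<0$. The function $P^*$ maximizes $\int_{c^*}^1Ph^{-3}dh$ over $\mathcal K$ under the constraint $A(P)\le A(\tilde P)$, which $G$ satisfies strictly. So there is a Lagrange multiplier $k\ge0$ such that $P^*$ maximizes
\begin{equation*}
\int_{e^{-D}}^1\phi P\,dh,\qquad \phi(h)=h^{-3}\mathbf 1\{h>c^*\}-kh^{-2},
\end{equation*}
over all of $\mathcal K$.

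\emph{Step 3: one chord.}
Suppose $k=0$. The largest element of $\mathcal K$ is given by the chord over $[e^{-D},1]$, so $P^*$ agrees with this chord near $1$. By convexity it agrees with it on all of $[e^{-D},1]$.

Suppose $k>0$. On $(e^{-D},1)$, the function $\phi$ is positive on an interval $(h_1,h_2)$ and negative almost everywhere outside it. If the interval is empty, then $P^*=G$. Otherwise let $l$ be the affine function that agrees with $P^*$ at $h_1$ and $h_2$, and let $\hat P=\max\{G,l\}$. By convexity, $\hat P\ge P^*$ on $(h_1,h_2)$ and $G\le\hat P\le P^*$ elsewhere. Thus $\hat P\in\mathcal K$ and $\phi(\hat P-P^*)\ge0$. Optimality forces $P^*=\hat P$, which has the required form.

\subsection*{Proof of Proposition \ref{prp:unif}}
For a uniform schedule, the profile in \eqref{eq:step1} is constant, so $\Lambda(y)=\Lambda_u(\min\{D,R-1\})$. The first claim follows because $\Lambda_u$ is decreasing and Lipschitz on $[0,R-1]$.

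For the second, hold $w^2S=1+\eps$ until $R-S=\min\{D,R-1-\eps\}$. During this time $I=I_0e^{\eps t}=I_0+\eps r=O(\eps)$, so the phase lasts $O(\eps T)$. Then impose a full lockdown for a time $\ln(1/\eps)$. Afterwards keep $w$ at the constant level that makes $w^2S=1-\eps$ at the end of the full lockdown. The estimates for Phases II and III in the proof of Proposition~\ref{prp:upper} apply unchanged.

\subsection*{Proof of Proposition \ref{prp:closed}}
Direct integration gives
\begin{equation*}
RH(G_D,c)=R-\frac1{2c}-\frac c2(S-2+2e^D)
\end{equation*}
for $c\le e^{-D}$, and
\begin{equation*}
RH(G_D,c)=S-1-\ln c-\frac1{2c}-\frac c2(S-2)
\end{equation*}
for $c\ge e^{-D}$. Both expressions are strictly concave in $1/c\ge1$. The first is stationary at $c=(S-2+2e^D)^{-1/2}$, which lies in its range exactly when $e^D\le1+z$. The second is stationary at $c=1/(1+z)$, which lies in its range exactly when $e^D\ge1+z$. Since $H(G_D,\cdot)$ is differentiable and concave in $1/c$, substitution yields \eqref{eq:L0}.

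For the plan $(0,D,D)$, the profile equals $e^{-D}$ on a mass $\rho/R$ and $1$ elsewhere. We use $w=\min\{1,c/y\}$ with $R\av{w^2y}=1$. If $c\le e^{-D}$, then $c^{-2}=R\av{1/y}=R+De^D$ and $R\av{w}=1/c$. This case occurs exactly when $e^{2D}\le R+De^D$. Otherwise $(R-\rho)c^2=1-\rho e^{-D}=1+D-\rho$, and $R\Lambda_1=(R-\rho)(1-c)$.

\subsection*{Proof of Theorem \ref{thm:inf}}
Constants in this proof do not depend on $\delta$ or $t$.

\emph{Lower bounds.}
Take a schedule with $B=\int_0^\infty\av{L}dt<\infty$ and $S(\infty)\ge1-\delta$. Let $t^*\le\infty$ be the first time at which $S=1$, and let $\pi=y(\cdot,t^*)/\av{y(\cdot,t^*)}$. Then $\pi\le K$, where $K=R$ in general and $K=1$ for uniform schedules. Moreover $\pi\le Ry$ before $t^*$ and $\pi\ge Ry$ after it. Hence
\begin{equation*}
\av{w\sqrt{R\pi y}}\ge\av{w\min\{\pi,Ry\}}\ge\min\{1,S\}-K\av{L}.
\end{equation*}
Insert this in \eqref{eq:log}, using $X^2-1\ge2(X-1)$, and integrate. Since $\av{\pi\ln j}\le\ln(RI)$ by Jensen's inequality,
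\begin{equation*}
I(t)\ge\frac{I_0}R\,e^{-2KB-2\delta(t-t^*)_+}.
\end{equation*}
As $I$ is integrable, $t^*$ is finite. The new infections after $t^*$ total at most $\delta$, so
\begin{equation*}
\frac{I_0e^{-2KB-2}}{2R\delta}\le\int_{t^*+1/\delta}^\infty I\,dt\le(R+I_0)e^{-1/\delta}+\delta.
\end{equation*}
The right side is $O(\delta)$, whence $KB\ge\ln(1/\delta)-O(1)$.

\emph{Upper bounds.}
Keep a sheltered group of mass $n_0>0$ at home and leave the others free. The uncontrolled epidemic brings $S$ below $1$, so by continuity this one does too if $n_0$ is small. Fix such an $n_0$ and a small $\ell>0$, and let $\sigma=Rn_0\ell/2$.

At a time $t_1$ with $S(t_1)\in[1,1+\sigma]$, impose a full lockdown of length $M$. Afterwards give the sheltered group the lockdown level $\ell$ and free everybody else. In this last stage,
\begin{equation*}
R\av{w^2y}\le1+\sigma-Rn_0(2\ell-\ell^2)\le1-\sigma.
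\end{equation*}
By \eqref{eq:lambda}, the integral of $\lambda$ over this stage is at most $(R+I_0)e^{-M}/\sigma$. Fix $M$ so that this is below $\min\{\ell,\sigma/R\}$. Then $S(\infty)>1$ if $S(t_1)=1+\sigma$, and $S(\infty)<1$ if $S(t_1)=1$. The convergence of $S$ is exponential, uniformly in $t_1$, so $S(\infty)$ is continuous in $t_1$. Choose $t_1$ with $S(\infty)=1$.

The sheltered group keeps $y\ge1-\ell$. Therefore
\begin{equation*}
g:=1-R\av{w^2y(\cdot,\infty)}\ge2Rn_0\ell(1-\ell)^2,
\end{equation*}
and $g<1$. Since $y$ converges exponentially, \eqref{eq:lambda} gives $\lambda=O(e^{-gt})$. The same bound then holds for $I$ and for $S-1$.

Now lift all restrictions at time $t$. From then on $I+S-\ln S$ is constant, so the overshoot $\delta'$ satisfies
\begin{equation*}
\delta'^2/2\le-\delta'-\ln(1-\delta')\le I(t)+S(t)-1=O(e^{-gt}).
\end{equation*}
Taking $t=(2/g)\ln(1/\delta)+O(1)$ ensures $\delta'\le\delta$. The total lockdown is
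\begin{equation*}
n_0\ell t+O(1)\le\frac{\ln(1/\delta)}{R(1-\ell)^2}+O(1).
\end{equation*}
As $\ell$ is arbitrarily small, the claim on $B$ follows.

For $B_u$, shelter nobody, take $\sigma=\ell/2$, and give everybody the level $\ell$ in the last stage. Again $R\av{w^2y}\le1-\sigma$. The same argument applies with $g=2\ell-\ell^2$ and total lockdown $\ell t+O(1)$.

\end{document}
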